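# A local, dimension-free Gaussian equivalence for recovering a precision matrix

Claude

*Autonomous unpublished manuscript*

## Public summary

- In a small operator-norm neighborhood, identifying a precision matrix from Gaussian samples is, to first order, as hard as identifying it from one matrix observed in additive Gaussian noise. This holds for every finite family of candidates, in every dimension.
- The two experiments also have nearly the same mutual information and Bayes quadratic risk, for every prior on the neighborhood.
- For weakly coupled graphical models, sharp thresholds for planted subgraphs become sharp thresholds for support recovery.

**Abstract:** Simultaneous inference for a precision matrix treats a de-sparsified estimator as the true matrix plus Gaussian noise. We ask whether this Gaussian matrix model also describes the best recovery that the data allow. Suppose that the candidates lie within a small relative operator-norm distance $\eta$ of a reference matrix. We prove that the minimax identification errors of the two experiments agree up to a change of sample size and an additive term that both vanish with $\eta$. The bounds do not depend on the sample size $n$, the dimension $p$ or the finite family of candidates, and they require no sparsity. For every prior, the mutual informations agree within a factor $1+O(\eta)$. A local version of the comparison covers every finite family of well-conditioned matrices of degree $o(\sqrt{n/\log p})$. We then allow unknown variances and edge weights, assuming weak coupling and partial correlations of order at least $\sqrt{\log p/n}$ on the edges. Selection within any family of signed graphs then has the same sharp threshold as planted subgraph recovery in white noise. This gives exact constants for cycles, banded rings and graphs of degree $o(n/\log p)$.

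**Keywords:** high dimensionality; Gaussian graphical models; support recovery; comparison of experiments; sharp thresholds

**2020 Mathematics Subject Classification:** 62H22; 62B15; 62C20

## 1 Introduction

The conditional independence graph of a Gaussian vector is the support of its precision matrix $\Theta$. A standard way to learn the graph starts from an estimator whose entries are approximately normal [1, 2]. Gao, Dong and Wu [3] approximated the largest error of such an estimator by the largest entry of a Gaussian matrix with covariance $\Theta_{ik}\Theta_{jl}+\Theta_{il}\Theta_{jk}$. From this approximation they derived simultaneous intervals and a support recovery rule with explicit constants, and they discussed the optimality of those constants.

Optimality, however, concerns all procedures and depends on the candidate graphs. The information-theoretic bounds in Refs. [4–6] address the order of the sample size. Exact constants are known mainly for additive Gaussian noise. Examples are sparse vectors [7], hidden Hamiltonian cycles [8] and hidden nearest-neighbor graphs [9]. The last two results rest on comparing $\exp\{(1+o(1))p\log p\}$ graphs. When $p>n$, this is far more contrasts than Gaussian approximation of maxima [10] permits.

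One might instead compare the sample covariance matrix directly with a Gaussian matrix. The two are close in total variation only when $n\gg p^3$ [11, 12]. Other comparisons exploit special structure. Golubev, Nussbaum and Zhou [13] treated stationary series. Montanari and Wu [14] showed that low-rank models with independent factors and diverging aspect ratio have the same information limits as symmetric spiked models. Bresler and Harbuzova [15] gave a computational reduction between sparse spiked models. We know of no comparison for arbitrary families of precision matrices.

This paper shows that closeness in operator norm is the only condition needed to compare identification error, mutual information and Bayes quadratic risk. The Frobenius diameter of the family can be arbitrarily large, and the sample covariance matrix can have arbitrarily small relative rank. The result does not follow from equivalence in the sense of Le Cam, which we show to fail when $p/n\to\infty$.

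The proof reveals the sample continuously through the Föllmer process [16], which has also been used in high-dimensional central limit theorems [17]. Each infinitesimal step is a Gaussian shift experiment. We exchange it for a step of the target experiment by a computation of Slepian–Kahane type [18, 19]; Ref. [20] contains a related entropy comparison. The dimension disappears because any family that can be recovered has small local entropy, which suffices to control all the steps. The information comparison also uses the identity of Ref. [21] and a selection-bias bound of the kind in Ref. [22].

Section 2 defines the experiments and a selection procedure. Section 3 states the theorems, Section 4 gives examples, and Section 5 concludes. The proofs are in the Appendix.

**Notation.** We write $|v|$ for the Euclidean norm. For a matrix $A$, the symbols $\|A\|$, $\|A\|_F$ and $\|A\|_\infty$ denote the operator, Frobenius and entrywise maximum norms, $A_i$ is the $i$th column, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. As in Ref. [3], $\mathcal G(M,K)$ is the class of symmetric matrices with spectrum in $[1/M,M]$ and at most $K$ nonzero off-diagonal entries per row. The positive constants $c,C$ are absolute unless stated otherwise. Decision rules may be randomized.

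## 2 Recovery problems and procedures

### 2.1 Model setting

In the *sampling experiment*, we observe an $n\times p$ matrix $X$ with independent $N(0,\Sigma)$ rows, where $\Sigma=\Theta^{-1}$. Let $\widehat\Sigma=X^TX/n$. For a finite family $\mathcal P$ of precision matrices, the minimax identification error is
$$
\mathcal E_n(\mathcal P)=\inf_{\widehat\Theta}\max_{\Theta\in\mathcal P}P_\Theta(\widehat\Theta\ne\Theta).
$$
If the members of $\mathcal P$ have distinct supports, this is the minimax error of support recovery.

For a positive definite reference matrix $\Theta_0$, define
$$
\mathcal B(\Theta_0,\eta)=\{\Theta:(1-\eta)\Theta_0\preceq\Theta\preceq(1+\eta)\Theta_0\},\qquad
\|\Delta\|_{\Theta_0}=\|\Theta_0^{-1/2}\Delta\Theta_0^{-1/2}\|_F .
$$
Given a prior on this neighborhood, let $I_n$ be the mutual information between $\Theta$ and $X$, and let $\mathrm{mmse}_n=E\|\Theta-E(\Theta\mid X)\|_{\Theta_0}^2$.

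### 2.2 The Gaussian matrix experiment

Let $W$ be symmetric, with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it. For $t>0$, the *Gaussian matrix experiment* observes
$$
Y=\Theta+t^{-1/2}Z,\qquad Z=\Theta_0^{1/2}W\Theta_0^{1/2}. \tag{1}
$$
Here $\operatorname{cov}(Z_{ij},Z_{kl})=\Theta_{0,ik}\Theta_{0,jl}+\Theta_{0,il}\Theta_{0,jk}$, so $Z$ is the bootstrap matrix of Ref. [3] evaluated at $\Theta_0$. The quantities of Section 2.1 for this experiment are denoted by $\mathcal E_t^G(\mathcal P;\Theta_0)$, $I_t^G$ and $\mathrm{mmse}_t^G$.

A *signed graph* is a symmetric matrix with zero diagonal and entries in $\{0,\pm1\}$. For a family $\mathcal F$ of signed graphs, the *planted problem* is to recover $A\in\mathcal F$ from
$$
y_{ij}=\mu A_{ij}+W_{ij},\qquad i<j. \tag{2}
$$
Its minimax error $e(\mathcal F,\mu)$ is nonincreasing in $\mu$. It is the case of Eq. (1) with $\Theta_0=I$, $\Theta=I-\kappa A$ and $\mu=\kappa\sqrt t$.

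### 2.3 Selection with unknown weights and variances

Write $\Theta=\Gamma(I-R)\Gamma$, where $\Gamma$ is positive diagonal and $R$ is the matrix of partial correlations, with zero diagonal. Let $\mathcal M(\mathcal F,\kappa,\eta)$ contain all such $\Theta$ with
$$
\operatorname{sign}(R)\in\mathcal F,\qquad |R_{ij}|\ge\kappa\ \text{ whenever }R_{ij}\ne0,\qquad \|R\|\le\eta .
$$
Let $\mathcal E_n(\mathcal F,\kappa,\eta)$ be the minimax error for recovering $\operatorname{sign}(R)$ over this class.

Suppose that $\kappa\|A\|<1$ on $\mathcal F$, and fix $\epsilon\in(0,1/2]$. Put $\kappa'=(1-\epsilon/2)\kappa$ and $\Sigma_A=(I-\kappa'A)^{-1}$. The minimax rule for the finite family $\{I-\kappa'A:A\in\mathcal F\}$ maximizes $\langle A,\widehat\Sigma\rangle-c_A$ for certain constants $c_A$ (Appendix A.4). If $\mathcal F$ consists of all relabelings of one graph, we can take $c_A=0$.

Scale the columns of $X$ to unit length. For $A,A'\in\mathcal F$, regress column $i$ by least squares on the columns adjacent to $i$ in $A$ or $A'$. Store the coefficients in row $i$ of a matrix $\widehat R^{A,A'}$, with zeros elsewhere. We *accept* $A$ if, for every $A'\in\mathcal F$ and with $B=A'-A$,
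$$
\langle B,\widehat R^{A,A'}\rangle\le\langle B,\kappa A-\Sigma_A\rangle+c_{A'}-c_A+\frac{\epsilon\kappa}{8}\|B\|_F^2 . \tag{3}
$$
The procedure returns an accepted graph if one exists, and an arbitrary graph otherwise.

## 3 Theoretical results

Throughout, $0<\epsilon\le1/2$. Each theorem uses only the assumptions that it names.

**Assumption 3.1.** The matrix $\Theta_0$ is positive definite and $0<\eta\le\eta_0$, where $\eta_0$ is a small absolute constant. The integers $n,p\ge1$ are arbitrary.

**Assumption 3.2.** The constant $M$ is fixed, $p\ge2$, $K\ge1$ and $\lambda:=K\sqrt{\log p/n}\to0$.

**Assumption 3.3** (weak coupling)**.** We have $p\to\infty$, $\eta\to0$ and $\kappa\|A\|\le\eta$ for all $A\in\mathcal F$.

**Assumption 3.4.** We have $\log p=O(n\kappa^2)$.

The first theorem is the main result.

**Theorem 3.1.** Under Assumption 3.1, every finite $\mathcal P\subset\mathcal B(\Theta_0,\eta)$ satisfies
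$$
\mathcal E^G_{(1+\epsilon)n}(\mathcal P;\Theta_0)-C\sqrt{\eta/\epsilon}\ \le\ \mathcal E_n(\mathcal P)\ \le\ \mathcal E^G_{(1-\epsilon)n}(\mathcal P;\Theta_0)+C\sqrt{\eta/\epsilon}. \tag{4}
$$
Moreover, for an absolute constant $C_0$,
$$
\tfrac19\,\mathcal E^G_{(1+C_0\eta)n}(\mathcal P;\Theta_0)\ \le\ \mathcal E_n(\mathcal P)\ \le\ 9\,\mathcal E^G_{(1-C_0\eta)n}(\mathcal P;\Theta_0). \tag{5}
$$

As $\eta\to0$, Eq. (4) transfers any sharp threshold from either experiment to the other, with the same constant. Eq. (5) remains informative for exponentially small errors. The next theorem applies also when exact recovery is impossible.

**Theorem 3.2.** Under Assumption 3.1, every prior on $\mathcal B(\Theta_0,\eta)$ satisfies
$$
|I_n-I_n^G|\le C\eta\,I_n^G \tag{6}
$$
and
$$
\mathrm{mmse}^G_{(1+\epsilon)n}-\frac{C\eta}{\epsilon}\frac{I_n^G}{n}\ \le\ \mathrm{mmse}_n\ \le\ \mathrm{mmse}^G_{(1-\epsilon)n}+\frac{C\eta}{\epsilon}\frac{I_n^G}{n}. \tag{7}
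$$
In addition, $I_n^G/n\le\frac14E\|\Theta-E\Theta\|_{\Theta_0}^2$.

The error term in Eq. (7) is therefore at most a fraction $O(\eta/\epsilon)$ of the prior variance. The prior need not have independent entries, low rank or sparse support.

Under the usual sparsity condition, the family need not lie in one neighborhood. Its difficulty is that of its hardest local Gaussian problem.

**Theorem 3.3.** Suppose that Assumption 3.2 holds and that $\epsilon$ is fixed. For a finite $\mathcal P\subset\mathcal G(M,K)$, put
$$
\overline{\mathcal E}_t(\mathcal P)=\max_{\Theta_0\in\mathcal P}\mathcal E_t^G\big(\mathcal P\cap\mathcal B(\Theta_0,\lambda^{1/2});\Theta_0\big).
$$
Then, uniformly in $\mathcal P$,
$$
\overline{\mathcal E}_{(1+\epsilon)n}(\mathcal P)-o(1)\le\mathcal E_n(\mathcal P)\le\overline{\mathcal E}_{(1-\epsilon)n}(\mathcal P)+o(1).
$$

Finally, under weak coupling, unknown weights and variances cost nothing to first order.

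**Theorem 3.4.** Under Assumptions 3.3 and 3.4, for fixed $\epsilon$,
$$
e\big(\mathcal F,(1+\epsilon)\kappa\sqrt n\big)-o(1)\le\mathcal E_n(\mathcal F,\kappa,\eta)\le e\big(\mathcal F,(1-\epsilon)\kappa\sqrt n\big)+o(1). \tag{8}
$$
The procedure of Section 2.3 attains the upper bound. The lower bound does not need Assumption 3.4.

## 4 Examples

### 4.1 Support recovery

Consider the following families. In the first two, the vertex order is unknown and all edges have one known sign.

| Family $\mathcal F$ | Critical value $\mu_*^2$ |
|---|---|
| (I) Hamiltonian cycles | $4\log p$ |
| (II) Rings joining each vertex to its $k$ nearest vertices on each side, with $k\ge2$ fixed | $2\log p$ |
| (III) All signed graphs of degree at most $K$ with $\kappa\lVert A\rVert\le\eta$, where $1\le K<p$ and $2\kappa\sqrt K\le\eta$ | $\big(2\sqrt{\log p}+\sqrt{2\log(pK)}\big)^2$ |

**Corollary 4.1.** Suppose that Assumption 3.3 holds for one of these families. If $\liminf n\kappa^2/\mu_*^2>1$, then $\mathcal E_n(\mathcal F,\kappa,\eta)\to0$. If $\limsup n\kappa^2/\mu_*^2<1$, the error does not tend to zero, and for family (III) it tends to one.

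Families (I) and (II) contain periodic, weakly coupled versions of the tridiagonal and five-diagonal models simulated in Ref. [3]. The whole-graph guarantee in that paper requires $n\kappa^2$ to exceed about $16\log p$. When the shape of the graph is known, the optimal sample sizes are four and eight times smaller. Near its threshold, family (III) allows any $K=o(n/\log p)$, provided that $\eta$ tends to zero slowly enough.

### 4.2 Failure of Le Cam equivalence

The comparison cannot be extended to all decision problems. Let $p$ be even, $p/n\to\infty$ and $\kappa^2=n^{-3/4}p^{-1/4}$. Test $\Theta=I$ against $\Theta=I-\kappa A$, where $A$ is a uniform signed perfect matching between two fixed halves of the vertices. All these matrices lie in $\mathcal B(I,\kappa)$, and $\kappa\to0$.

The statistic $\operatorname{tr}\widehat\Sigma$ has mean $p$ under the null and $p/(1-\kappa^2)$ under each alternative. Its standard deviation is $O(\sqrt{p/n})$. Since $\kappa^2\sqrt{np}\to\infty$, it gives a consistent test.

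Now consider Eq. (1) with $t=O(n)$, so that $t\kappa^2\to0$. The number $N$ of edges shared by two independent matchings has factorial moments at most one. The second moment of the likelihood ratio is therefore
$$
E\{\cosh(t\kappa^2)\}^{N}\le\exp\{\cosh(t\kappa^2)-1\}\to1 .
$$
Thus no test has nontrivial asymptotic power in the Gaussian matrix experiment.

## 5 Conclusions

On small operator-norm neighborhoods, the Gaussian matrix used for simultaneous inference also determines the limits of identification and Bayes quadratic estimation, whatever the dimension. Sharp results for additive noise can therefore be read as sharp results for graphical models.

Two questions remain. Theorem 3.3 allows strong edges but needs a finite family, while Theorem 3.4 allows unknown weights but needs weak coupling. We have not combined the two. Also, the procedure in Section 2.3 searches over $\mathcal F$, and we make no claim about computational efficiency.

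## Appendix

We first fix the notation for Theorems 3.1 and 3.2. Let $\Theta_1,\dots,\Theta_m\in\mathcal B(\Theta_0,\eta)$, with repetitions allowed. Multiply each observation by $\Theta_0^{1/2}$ and stack the results. The sample becomes one vector with law $N(0,(I+H_s)^{-1})$, where
$$
H_s=I_n\otimes(\Theta_0^{-1/2}\Theta_s\Theta_0^{-1/2}-I),\qquad\|H_s\|\le\eta .
$$
Put $D_{sr}=\|H_s-H_r\|_F^2=n\|\Theta_s-\Theta_r\|_{\Theta_0}^2$.

Under a reference measure $P_0$, let $(\xi_t)_{0\le t\le1}$ be a standard Brownian motion in $\mathbb R^{np}$. Define $J_s=J_s(t)=\{I+(1-t)H_s\}^{-1}$ and
$$
L_s(t)=\det\{(I+H_s)J_s\}^{1/2}\exp\left(-\tfrac12\xi_t^TH_sJ_s\xi_t\right).
$$
Gaussian integration shows that $L_s(t)$ is the conditional expectation of $L_s(1)$ given the path up to time $t$. Hence
$$
dL_s=-L_s\,(H_sJ_s\xi_t)^Td\xi_t,\qquad L_s(0)=1 .
$$
Under $dP_s=L_s(1)\,dP_0$, the endpoint $\xi_1$ has the law of the stacked sample and is sufficient. Define
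$$
q_{sr}(t)=|(H_sJ_s-H_rJ_r)\xi_t|^2 .
$$

Under $P_0$, let $\beta$ be an independent standard Brownian motion in the symmetric $np\times np$ matrices with the Frobenius inner product. Put
$$
\Lambda_s(a)=\exp\left(\langle H_s,\beta_a\rangle/\sqrt2-a\|H_s\|_F^2/4\right).
$$
These are the likelihood ratios of a Gaussian shift experiment with squared distances $aD_{sr}/2$. Experiment (1) with parameter $an$ has the same distances after whitening, so the two are equivalent. For a prior $\pi$, the Bayes probabilities of identifying the index are
$$
S(\pi)=E_0\max_s\pi_sL_s(1),\qquad S_a^G(\pi)=E_0\max_s\pi_s\Lambda_s(a).
$$
By the minimax theorem, each minimax error is the maximum over $\pi$ of the corresponding Bayes error.

We use two kinds of functions on $(0,\infty)^m$:
$$
\Phi(\ell)=\|\ell\|_k\quad(2\le k<\infty),\qquad\text{or}\qquad\Phi(\ell)=\sum_s\ell_s\log\frac{\ell_s}{\|\ell\|_1}.
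$$
With products of vectors taken coordinatewise, set
$$
V(a,\ell)=E_0\Phi(\ell\Lambda(a)),\qquad w_{sr}=-\ell_s\ell_r\,\partial_s\partial_rV .
$$
The following lemmas hold under Assumption 3.1.

**Lemma A.1.** Let $\Delta=H_s-H_r$ and $U_{sr}(t)=|\Delta J_s\xi_t|^2-E_s|\Delta J_s\xi_t|^2$. Then
$$
(1-C\eta)tD_{sr}+\frac{U_{sr}}{(1+\eta)^2}\le q_{sr}\le(1+C\eta)tD_{sr}+\frac{U_{sr}}{(1-\eta)^2}, \tag{A.1}
$$
$$
E_se^{\theta U_{sr}(t)}\le\exp(32\theta^2\eta^2t^2D_{sr})\qquad\text{if }32|\theta|\eta^2t\le1 . \tag{A.2}
$$
There are absolute constants $c_1,C_1$ such that, if $\epsilon\ge C_1\eta$ and $D_{sr}>0$,
$$
P_s\Big(\sup_{t\le1}|q_{sr}(t)-tD_{sr}|\ge\epsilon D_{sr}/2\Big)\le2\exp(-c_1\epsilon^2D_{sr}/\eta^2). \tag{A.3}
$$

**Lemma A.2.** We have $w_{sr}\ge0$ for $s\ne r$, and $\partial_aV=\frac18\sum_{s\ne r}w_{sr}D_{sr}$. If $a(t)\ge0$ is deterministic and continuously differentiable, then $V(a(t),\pi L(t))$ is a martingale plus the time integral of
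$$
\frac14\sum_{s\ne r}w_{sr}\left\{q_{sr}(t)+\tfrac12a'(t)D_{sr}\right\}. \tag{A.4}
$$

**Lemma A.3.** Let $\epsilon\ge C_1\eta$, let $\mathcal H$ be the set of distinct matrices among $H_1,\dots,H_m$, and put
$$
\delta=2\max_{H\in\mathcal H}\sum_{H'\in\mathcal H\setminus\{H\}}\exp(-c_1\epsilon^2\|H-H'\|_F^2/\eta^2).
$$
Then every prior satisfies $S^G_{1-\epsilon}(\pi)-\delta\le S(\pi)\le S^G_{1+\epsilon}(\pi)+\delta$.

**Lemma A.4.** Consider the sampling experiment, or the Gaussian experiment with $a\le2$. The total variation distance between hypotheses $s$ and $r$ is at most $D_{sr}^{1/2}$. If the minimax error is $\alpha<1$, then
$$
\max_s\sum_{r\ne s}e^{-D_{sr}}\le\frac{\alpha}{(1-\alpha)^2}.
$$

### Appendix A.1 The proof of Theorem 3.1

For Eq. (5), choose $C_0\ge C_1$ with $c_1C_0^2\ge1$, and take $\eta_0\le1/(2C_0)$. Set $\epsilon=C_0\eta$. Lemma A.3 and the minimax theorem give
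$$
\mathcal E_n\le\mathcal E^G_{(1-\epsilon)n}+\delta,\qquad\mathcal E^G_{(1+\epsilon)n}\le\mathcal E_n+\delta . \tag{A.5}
$$
In either inequality, let $\alpha$ be the error on the right. If $\alpha\le1/2$, Lemma A.4 gives $\delta\le8\alpha$, so the left side is at most $9\alpha$. If $\alpha>1/2$, the same bound is trivial.

For Eq. (4), put $\gamma=\sqrt{\eta/\epsilon}$. We must prove Eq. (A.5) with $C\gamma$ in place of $\delta$. We may assume that $\gamma$ is below a small absolute constant, so that $\epsilon\ge C_1\eta$. We may also assume that the error $\alpha$ on the right is at most $1-\gamma$. Lemma A.4 then gives $\sum_{r\ne s}e^{-D_{sr}}\le\gamma^{-2}$ for all $s$.

Choose a maximal subset of the $H_s$ with pairwise Frobenius distances at least $\gamma$. Replace each $H_s$ by a nearest member of this subset, keeping its index. By Lemma A.4, each minimax error changes by at most $\gamma$. For the modified family,
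$$
\delta\le2\gamma^{-2}\exp\{-(c_1\gamma^{-4}-1)\gamma^2\}\le C\gamma .
$$
Applying Lemma A.3 to that family proves Eq. (4). ∎

### Appendix A.2 The proof of Theorem 3.2

For fixed $n$ and $p$, the likelihood ratios are continuous on the compact parameter set. In the sampling experiment, they and their reciprocals are bounded by a multiple of $e^{\eta|\xi_1|^2/2}$. In the Gaussian experiment, their logarithms grow at most linearly in the data. By dominated convergence, the mutual informations and Bayes risks are weakly continuous in the prior. It therefore suffices to treat finitely supported priors.

Draw $s\sim\pi$, and observe $\xi$ up to time $t$ and $\beta$ up to time $a$ under the density $L_s(t)\Lambda_s(a)$. Let $F(t,a)$ be the mutual information between $s$ and these data. Draw $r$ from the posterior, independently of $s$ given the data.

For the second choice of $\Phi$, we have $F(t,a)=E_0V(a,\pi L(t))-\Phi(\pi)$. Also $-\ell_s\ell_r\partial_s\partial_r\Phi=\ell_s\ell_r/\|\ell\|_1$ for $s\ne r$. Lemma A.2 gives the continuous derivatives
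$$
\partial_tF=\tfrac14Eq_{sr}(t),\qquad h(t,a):=\partial_aF=\tfrac18ED_{sr}.
$$
Thus $h$ is $n/4$ times the Bayes quadratic risk. It is nonincreasing in both arguments.

We next bound $EU_{sr}(t)$. For $t>0$, Eq. (A.2) applies with $\theta=\pm1/(\eta t)$ if $\eta_0\le1/32$. Hence $\exp(\theta U_{sr}-32D_{sr})$ would have mean at most one if $r$ and the data were conditionally independent given $s$. The variational formula for relative entropy gives
$$
\theta EU_{sr}-32ED_{sr}\le I(r;\text{data}\mid s)\le I(r;\text{data},s)=I(r;\text{data})=F .
$$
Therefore $|EU_{sr}|\le\eta t(F+32ED_{sr})$. By Eq. (A.1), for an absolute constant $C_2$,
$$
|\partial_tF-2th|\le2C_2\eta t\,(h+F). \tag{A.6}
$$

Let $g(a)=F(0,a)=I^G_{an}$. This function is concave and nondecreasing, with $g(0)=0$. Fix $(t_0,a_0)$ and consider the curves
$$
a_\pm(t)=a_0+(1\pm C_2\eta)(t_0^2-t^2),\qquad0\le t\le t_0 .
$$
By Eq. (A.6), the derivative of $F$ along $a_+$ is at most $2C_2\eta F$, and its derivative along $a_-$ is at least $-2C_2\eta F$. Consequently,
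$$
e^{-2C_2\eta}g(a_-(0))\le F(t_0,a_0)\le e^{2C_2\eta}g(a_+(0)).
$$
Concavity of $g$ now yields
$$
|F(t,a)-g(a+t^2)|\le C\eta\,g(a+t^2). \tag{A.7}
$$
At $(t,a)=(1,0)$, this is Eq. (6).

By monotonicity of $h$ and Eq. (A.7),
$$
\epsilon h(1,0)\ge F(1,\epsilon)-F(1,0)\ge\epsilon g'(1+\epsilon)-C\eta g(1).
$$
For the other direction, integrate Eq. (A.6) at $a=0$ from $t_0=\sqrt{1-\epsilon}$ to $1$, and use Eq. (A.7):
$$
(1-C_2\eta)\epsilon h(1,0)-C\eta g(1)\le F(1,0)-F(t_0,0)\le\epsilon g'(1-\epsilon)+C\eta g(1).
$$
Since $g'(1-\epsilon)\le2g(1)$, multiplying by $4/(n\epsilon)$ gives Eq. (7). The last assertion is the inequality $g(1)\le g'(0)$. ∎

### Appendix A.3 The proof of Theorem 3.3

The lower bound follows by restricting $\mathcal P$ to one neighborhood and applying Eq. (4).

For the upper bound, let $\widehat\Sigma_1$ be the sample covariance of the first $n_1=\lceil\epsilon n/3\rceil$ rows. Put $u=\lambda^{3/4}/K$, so that $nu^2=\lambda^{-1/2}\log p$. Bernstein's inequality and a union bound show that
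$$
\|\widehat\Sigma_1-\Sigma\|_\infty\le u,\qquad\|\widehat\Sigma_1\Theta-I\|_\infty\le u
$$
with probability $1-o(1)$, uniformly on $\mathcal G(M,K)$.

Choose any $\Theta_0\in\mathcal P$ with $\|\widehat\Sigma_1\Theta_0-I\|_\infty\le u$. One exists on this event. Each column $v$ of $\Theta_0-\Theta$ has at most $3K$ nonzero entries, so
$$
\frac{\|v\|_1^2}{3KM}\le v^T\Sigma v\le2u\|v\|_1+u\|v\|_1^2 .
$$
Since $Ku\to0$, eventually $\|v\|_1\le12M\lambda^{3/4}$. By symmetry, the same bound holds for $\|\Theta_0-\Theta\|$. Hence $\Theta\in\mathcal B(\Theta_0,\lambda^{1/2})$ for large $n$.

Apply the minimax rule for $\mathcal P\cap\mathcal B(\Theta_0,\lambda^{1/2})$ to the remaining rows, which are independent of $\Theta_0$. Eq. (4) with $\epsilon/2$ finishes the proof, because $(1-\epsilon/2)(n-n_1)\ge(1-\epsilon)n$ eventually. ∎

### Appendix A.4 The proof of Theorem 3.4

The class $\mathcal M(\mathcal F,\kappa,\eta)$ contains $\{I-\kappa A:A\in\mathcal F\}$, which lies in $\mathcal B(I,\eta)$. Eq. (4) therefore gives the lower bound. In the rest of the proof, $C$ may depend on the constant in Assumption 3.4.

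**Step 1: the rule for fixed weights.** The minimax rule for $\{I-\kappa'A\}$ is Bayes for a least favorable prior. That prior charges every $A$. Otherwise some graph would never be selected, and the rule would be worse than random guessing. Ties have probability zero, so the rule maximizes $\langle A,\widehat\Sigma\rangle-c_A$ for finite constants $c_A$. By Eq. (4) with $\epsilon/2$, its maximal error $\alpha$ satisfies
$$
\alpha\le e(\mathcal F,(1-\epsilon)\kappa\sqrt n)+o(1).
$$

**Step 2: at most one graph is accepted.** Suppose that distinct $A$ and $A'$ are both accepted. Add their two inequalities (3), and use $\Sigma_{A'}-\Sigma_A=\kappa'\Sigma_{A'}B\Sigma_A$. This gives
$$
0\le\left\{-1+\frac{1-\epsilon/2}{(1-\eta)^2}+\frac\epsilon4\right\}\kappa\|B\|_F^2,
$$
which is false for small $\eta$. It remains to show that the true graph $A$ is accepted with probability at least $1-\alpha-o(1)$.

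**Step 3: linearization.** The procedure is invariant under scaling of the columns, so take $\Theta=I-R$. Let $K$ be the largest degree in $\mathcal F$. We may assume that $K\ge1$. A graph of maximal degree $K$ has operator norm at least $\sqrt K$, so $K\le\eta^2/\kappa^2$ and $K\log p/n\le C\eta^2$. The usual bound for Gaussian sample covariances [23, Theorem 4.6.1] and a union bound give, with probability $1-o(1)$,
$$
\|\widehat\Sigma_{SS}-I\|\le C\eta\qquad\text{for all }|S|\le3K . \tag{A.8}
$$

The vector $\varepsilon_i=X\Theta_i=X_i-XR_i$ is standard normal and independent of the other columns. Let $b\in\{0,\pm1,\pm2\}^p$ have $b_i=0$ and $k$ nonzero entries, where $1\le k\le2K$. Let $S$ be the union of its support and the true neighborhood of $i$. The least squares coefficient $\widehat\rho$ of $X_i$ on $X_S$ satisfies
$$
b^T(\widehat\rho-R_i)=u_b^T\varepsilon_i/n,\qquad u_b=X_S\widehat\Sigma_{SS}^{-1}b_S .
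$$
On the event (A.8), we have $|u_b|\le2\sqrt n\,|b|$ and $|u_b-Xb|\le C\eta\sqrt n\,|b|$. Both vectors are independent of $\varepsilon_i$.

There are at most $(4p)^k$ choices of $b$ for each $k$. Thus, with probability $1-o(1)$, the bound $|v^T\varepsilon_i|\le4|v|\sqrt{k\log p}$ holds for all $i$, all $b$ and $v\in\{u_b,u_b-Xb\}$. It follows that
$$
|b^T(\widehat\rho-R_i)|\le C\kappa|b|^2,\qquad
|b^T(\widehat\rho-R_i)-b^T\widehat\Sigma\Theta_i|\le C\eta\kappa|b|^2 . \tag{A.9}
$$

Now take $B=A'-A$ and $b=B_i$. The set $S$ is then exactly the regression set of Section 2.3. Scaling the columns multiplies each coefficient by $1+O(\eta)$, by Eq. (A.8). The first bound in Eq. (A.9), applied to all sign changes of $b$, gives
$$
\sum_j|B_{ij}|\,|\widehat\rho_j-R_{ij}|\le C\kappa|B_i|^2 .
$$
Moreover, $B_{ij}R_{ij}\le\kappa B_{ij}A_{ij}\le0$ and $|\langle B,A\rangle|\le\|B\|_F^2$. Summing over $i$ therefore yields, for all $A'$,
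$$
\langle B,\widehat R^{A,A'}\rangle\le\kappa\langle B,A\rangle+\operatorname{tr}(B\widehat\Sigma\Theta)+C\eta\kappa\|B\|_F^2 . \tag{A.10}
$$

**Step 4: coupling.** Write $\widehat\Sigma=\Sigma^{1/2}(I+N)\Sigma^{1/2}$ and set $\widetilde\Sigma=\Sigma_A^{1/2}(I+N)\Sigma_A^{1/2}$. The matrix $\widetilde\Sigma$ has the law of a sample covariance under $I-\kappa'A$. By Step 1, with probability at least $1-\alpha$,
$$
\langle B,\widetilde\Sigma\rangle\le c_{A'}-c_A\qquad\text{for all }A'. \tag{A.11}
$$
Since $\operatorname{tr}B=0$,
$$
\operatorname{tr}(B\widehat\Sigma\Theta)-\langle B,\widetilde\Sigma-\Sigma_A\rangle=\operatorname{tr}(QN),\qquad
Q=\Theta^{1/2}B\Sigma^{1/2}-\Sigma_A^{1/2}B\Sigma_A^{1/2}.
$$
Here $\|Q\|_F\le C\eta\|B\|_F$ and $\|Q\|\le C\eta\|B\|\le C\eta^2/\kappa$. The Hanson–Wright inequality [23, Theorem 6.2.1] gives
$$
|\operatorname{tr}(QN)|\le C\big(\|Q\|_F\sqrt{x/n}+\|Q\|x/n\big)
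$$
with probability at least $1-2e^{-x}$. At most $(5p^2)^k$ of the matrices $B$ have $\|B\|_F^2=k$. Taking $x=4k\log p$ shows that $|\operatorname{tr}(QN)|\le C\eta\kappa\|B\|_F^2$ for all $B$, with probability $1-o(1)$.

Together with Eqs. (A.10) and (A.11), this proves Eq. (3) once $C\eta\le\epsilon/8$. All the bounds are uniform over the class. ∎

### Appendix A.5 The proof of Corollary 4.1

Assumption 3.4 holds above each threshold, and it is not needed below. By Theorem 3.4, it suffices to identify the thresholds of problem (2).

For family (I), Ref. [8] proves that exact recovery in problem (2) is possible if $\liminf\mu^2/\log p>4$ and impossible if $\limsup\mu^2/\log p<4$. Ref. [9] proves the same for family (II), with $2$ in place of $4$. Both papers express their conditions through the Rényi divergence of order $1/2$, which equals $\mu^2/4$ here. By symmetry, the minimax error equals the Bayes error under the uniform prior.

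For family (III), report the signs of the entries with $|y_{ij}|>2\sqrt{\log p}$. The Gaussian tail bound and a union bound show that the error tends to zero when $\mu\ge\mu_*$.

For the converse, let $K'=\max(1,\lfloor K/\log p\rfloor)$ and $k=\lfloor pK'/8\rfloor$. Let $\mathcal F_j$ be the set of signed graphs with $j$ edges and degree at most $K'$. A graph in $\mathcal F_{k-1}$ has at most $p/4$ vertices of degree $K'$, so for large $p$ it has at least $p^2/8$ extensions in $\mathcal F_k$. Double counting gives $|\mathcal F_k|/|\mathcal F_{k-1}|\ge p/K'$.

Almost all of $\mathcal F_k$ lies in $\mathcal F$. This is clear if $K'=1$. Otherwise, the signs of a uniform member are independent given its edges. The matrix Rademacher bound [24, Theorem 4.1] then gives
$$
P(\|A\|>2\sqrt K)\le2pe^{-2K/K'}\le2/p .
$$

Under $A\in\mathcal F_k$, deleting an edge $f$ multiplies the likelihood by $\exp(\mu z_f-\mu^2/2)$, where the $z_f$ are independent standard normal variables. With probability $1-o(1)$, one of them exceeds $z=\sqrt{2\log k}-1$. On that event, the density under $A$ is at most $e^{\mu^2/2-\mu z}$ times the sum of the densities over $\mathcal F_{k-1}$. The success probability of any rule, averaged over $\mathcal F_k$, is therefore at most
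$$
o(1)+\frac{K'}{p}e^{\mu^2/2-\mu z}=o(1)+\exp\left\{\tfrac12(\mu-z)^2-(2+o(1))\log p\right\}.
$$
By monotonicity in $\mu$, we may assume that $\mu\ge z$. Since $z=(1+o(1))\sqrt{2\log(pK)}$, the bound tends to zero when $\limsup\mu/\mu_*<1$. ∎

### Appendix A.6 The proof of Lemma A.1

By Girsanov's theorem, $d\xi_t=-H_sJ_s\xi_t\,dt+db_t$ under $P_s$, where $b$ is a standard Brownian motion. Since $J_s'=J_sH_sJ_s$, we obtain $d(J_s\xi_t)=J_s\,db_t$. Thus $J_s\xi_t$ is a centered Gaussian process with independent increments. Its covariance lies between $t(1+\eta)^{-2}I$ and $t(1-\eta)^{-2}I$. In particular, $U_{sr}$ is a $P_s$-martingale.

Direct multiplication gives $H_sJ_s-H_rJ_r=J_r\Delta J_s$. The spectrum of $J_r$ lies in $[(1+\eta)^{-1},(1-\eta)^{-1}]$, and Eq. (A.1) follows.

The covariance eigenvalues $\nu_j$ of $\Delta J_s\xi_t$ satisfy $\max_j\nu_j\le8\eta^2t$ and $\sum_j\nu_j\le2tD_{sr}$. For $|y|\le1/4$, we have $-\frac12\log(1-2y)-y\le2y^2$. Hence $\log E_se^{\theta U_{sr}}\le2\theta^2\sum_j\nu_j^2$, which gives Eq. (A.2).

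If $C_1$ is large, Eq. (A.1) shows that the event in Eq. (A.3) implies $\sup_t|U_{sr}(t)|\ge\epsilon D_{sr}/8$. Apply Doob's inequality to $e^{\pm\theta U_{sr}}$ with $\theta=\epsilon/(512\eta^2)$, and use Eq. (A.2) at $t=1$. ∎

### Appendix A.7 The proof of Lemma A.2

Both choices of $\Phi$ are homogeneous of degree one and have nonpositive mixed second derivatives. The function $V$ inherits both properties. Thus $w_{sr}\ge0$ for $s\ne r$, and Euler's identity gives $\sum_rw_{sr}=0$. For any vectors $v_s$, it follows that
$$
\frac12\sum_{s,r}\ell_s\ell_r\,\partial_s\partial_rV\,\langle v_s,v_r\rangle=\frac14\sum_{s\ne r}w_{sr}|v_s-v_r|^2 .
$$
Itô's formula for $\Lambda$, with $v_s=H_s/\sqrt2$, gives the expression for $\partial_aV$. Itô's formula for $L$, with $v_s=-H_sJ_s\xi_t$, then gives Eq. (A.4).

For integrability, note that $\Phi$, $\ell_s\partial_s\Phi$ and $\ell_s\ell_r\partial_s\partial_r\Phi$ are bounded in absolute value by a multiple of $\|\ell\|_1$. The $\Lambda_s$ have all moments, and the $L_s(t)$ have bounded fourth moments when $\eta<1/4$. Differentiation under the expectation is therefore valid, and the stochastic integrals are martingales. ∎

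### Appendix A.8 The proof of Lemma A.3

Let $T_s$ be the first time at which $|q_{sr}(t)-tD_{sr}|\ge\epsilon D_{sr}/2$ for some $r$ with $D_{sr}>0$. Set $T_s=\infty$ if there is no such time. By Eq. (A.3), $P_s(T_s\le1)\le\delta$. Optional stopping gives
$$
\sum_s\pi_sE_0[L_s(T_s);T_s\le1]=\sum_s\pi_sE_0[L_s(1);T_s\le1]\le\delta . \tag{A.12}
$$

Take $\Phi=\|\cdot\|_k$, extended to vectors with zero coordinates, and define
$$
\ell_s(t)=\pi_sL_s(t)\mathbf 1\{t<T_s\}.
$$
Between the stopping times, Lemma A.2 applies to the positive coordinates of $\ell(t)$. Every pair of these coordinates satisfies
$$
(t-\epsilon/2)_+D_{sr}\le q_{sr}(t)\le(t+\epsilon/2)D_{sr}.
$$
Removing coordinate $s$ lowers $V$ by at most $\pi_sL_s(T_s)$, by the triangle inequality and $E_0\Lambda_s=1$.

First take $a(t)=2\int_t^1(u-\epsilon/2)_+\,du$. The drift (A.4) is then nonnegative, and Eq. (A.12) bounds the expected jumps. Hence
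$$
E_0\|\pi L(1)\|_k\ge E_0\|\ell(1)\|_k\ge V\big((1-\epsilon/2)^2,\pi\big)-\delta\ge V(1-\epsilon,\pi)-\delta .
$$
Next take $a(t)=2\int_t^1(u+\epsilon/2)\,du$. The drift and the jumps are now both nonpositive. By Eq. (A.12),
$$
E_0\|\pi L(1)\|_k\le E_0\|\ell(1)\|_k+\delta\le V(1+\epsilon,\pi)+\delta .
$$
Letting $k\to\infty$ proves the lemma. ∎

### Appendix A.9 The proof of Lemma A.4

In both experiments,
$$
E_s(dP_r/dP_s)^2\le e^{D_{sr}}. \tag{A.13}
$$
In the Gaussian experiment, the left side equals $e^{aD_{sr}/2}$. In the sampling experiment, it equals
$$
\prod_j\left\{1+\frac{\nu_j^2}{1+2\nu_j}\right\}^{1/2},
$$
where the $\nu_j$ are the eigenvalues of $(I+H_s)^{-1/2}(H_r-H_s)(I+H_s)^{-1/2}$. We have $|\nu_j|\le2\eta/(1-\eta)$ and $\sum_j\nu_j^2\le D_{sr}/(1-\eta)^2$. So Eq. (A.13) holds for small $\eta_0$.

The total variation distance is at most $\min\{1,\frac12(e^{D_{sr}}-1)^{1/2}\}\le D_{sr}^{1/2}$.

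Finally, let $\phi_r$ be the conditional probability that a minimax rule reports $r$. By the Cauchy–Schwarz inequality and Eq. (A.13),
$$
(1-\alpha)^2\le(E_r\phi_r)^2\le e^{D_{sr}}E_s\phi_r .
$$
Multiply by $e^{-D_{sr}}$, sum over $r\ne s$, and use $\sum_{r\ne s}E_s\phi_r\le\alpha$. ∎
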